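# THE FALSE DISCOVERY RATE OF MODIFIED VERSIONS OF BIC IN A LINEAR REGRESSION WITH GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria mBIC2 and mAIC2 and the Benjamini–Hochberg penalty were designed to control the false discovery rate (FDR), at levels computed for orthogonal designs. We prove that these levels remain valid with $p\ge n$ Gaussian regressors and Gaussian errors of unknown variance, when the criterion is minimized exactly over models with at most $K$ variables. Suppose that the regressors are independent, the true model has at most $K$ variables, $K\ln^2p=o(n)$ and $\ln^3p=o(n)$. Then the FDR is at most $1+o(1)$ times the nominal level, whatever the sizes of the nonzero coefficients. For mBIC2 this level is of order $(n\ln p)^{-1/2}$. If only clusters of selected variables uncorrelated with all causal ones are counted as false, the bound persists when each regressor is correlated with at most $p/n$ others, and it holds up to a factor $O(\ln p)$ for every nonsingular covariance matrix. For the Benjamini–Hochberg penalty at a fixed level, the limit on $K$ has the right order: if $p\ge n^{1+\gamma}$, $\ln^5p=o(n)$ and $K$ exceeds a constant multiple of $n/\ln^2p$, then the FDR tends to one for independent regressors and pure noise.

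**2000 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 62J15, 92D20.

**Key words and phrases:** Sparse linear regression, mBIC2, mAIC2, false discovery rate, best subset selection.

## 1. INTRODUCTION

When the number of regressors $p$ exceeds the sample size $n$, BIC selects too many of them. This has led to criteria with heavier penalties, such as mBIC [7], EBIC [10] and mBIC2 ([13], [22]). Szulc [18] proved that mBIC and mBIC2 are weakly consistent under an identifiability condition, when the size of the searched models is limited. For mBIC2 he assumed that the number $p_0$ of nonzero coefficients satisfies $p_0^2\ln p=o(\sqrt n)$. Subgaussian errors are treated in [19].

Consistency requires every nonzero coefficient to be large enough to be detected. In applications such as gene mapping this is rarely the case, and one asks instead that most of the selected variables be real. This is the purpose of mBIC2. Its penalty imitates the thresholds of the Benjamini–Hochberg (BH) procedure [4], as do the penalty of Abramovich et al. [1] and mAIC2 [6]. However, the FDR levels attributed to these criteria are derived for an orthogonal design with known variance, where model selection reduces to multiple testing ([6], [12]). For other designs they are supported by simulations ([6], [13]), and no design with $p>n$ is orthogonal.

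The closest results concern other procedures or other error bounds. Kos and Bogdan [14] showed that the FDR of SLOPE tends to zero under an independent Gaussian design, for strong signals and $p_0^2\ln p=o(n)$. Song and Cheng [17] found the polynomial order of the number of false discoveries of rate-minimax estimators. Lacroix and Martin [15] bounded the FDR of penalized least squares for ordered variables. Knockoffs [9] control the FDR by replacing the selection rule with a different one. We know of no result giving the nominal level for the criteria themselves when $p>n$.

In this paper we prove such a result for Gaussian regressors and errors, and for the exact minimizer of the criterion over models of size at most $K$. Theorem 3.1 is a finite-sample bound which needs no lower bound on the nonzero coefficients. For independent regressors, $p_0\le K$ and $\ln^3p=o(n)$, it gives the nominal level asymptotically when $K\ln^2p=o(n)$. It also covers correlated regressors, with false discoveries defined through clusters, and nonsparse coefficients, at the price of a smaller $K$. Theorem 4.1 shows, under growth conditions on $p$, that the BH penalty at a fixed level breaks down completely once $K$ exceeds a constant multiple of $n/\ln^2p$.

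The difficulty is that one added regressor may change the whole selected model, so its test statistic has no usable null distribution. We subtract the fitted contribution of that regressor from the response. The rest of the selected model is then optimal for the new response, and this property does not involve the regressor at all. The subtraction is a change of variables of Kac–Rice type (see [2], and [20] for another use in regression). We combine it with the leave-one-out argument known from the analysis of the BH procedure [5].

## 2. MODIFIED VERSIONS OF BIC AND THEIR NOMINAL LEVELS

We consider the linear model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$

where $X$ is an $n\times p$ matrix independent of $\epsilon$, $p\ge n\ge3$, and $\sigma>0$ is unknown. We put $\mu=X\beta$, $s_0=\{j:\beta_j\ne0\}$ and $\Lambda=\ln p$. For $s\subset\{1,\dots,p\}$, let $v(s)$ be the size of $s$, $X(s)$ the matrix of the corresponding columns, and $H(s)$ the orthogonal projection on their span. Thus $p_0=v(s_0)$. We write $RSS(s;u)=|u-H(s)u|^2$ and $RSS(s)=RSS(s;y)$, where $|\cdot|$ is the Euclidean norm.

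Let $1\le K<n$. The selected model $\hat s$ minimizes

$$\mathrm{crit}(s)=n\ln RSS(s)+\sum_{k=1}^{v(s)}\lambda_k\qquad\text{over } v(s)\le K,\tag{2.2}$$

where the deterministic increments satisfy

$$10\Lambda\ge\lambda_1\ge\dots\ge\lambda_K\ge1.\tag{2.3}$$

Let $T(x)=P(\chi^2_1\ge x)$. Under an orthogonal design with known variance, the $k$th variable is tested at the significance level $T(\lambda_k)$. Comparing this with the BH thresholds, we define the *nominal level* of the criterion as

$$q=\max_{k\le K}\frac{p\,T(\lambda_k)}{k}.\tag{2.4}$$

The inequalities $z\le\varphi(z)/(1-\Phi(z))\le z+1$, $z>0$, for the normal hazard rate give

$$\frac{e^{-x/2}}{\sqrt{2\pi x}}\le T(x)\le\sqrt{\frac2{\pi x}}\,e^{-x/2}\qquad(x\ge1),\tag{2.5}$$

$$e^{(x'-x)/2}\le\frac{T(x)}{T(x')}\le e^{2(x'-x)}\qquad(1/2\le x\le x').\tag{2.6}$$

The upper bound in (2.5) is asymptotically exact as $x\to\infty$. We have three main examples.

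* For mBIC2, in the form used in [18], $\lambda_k=\ln n+2\ln(p/k)$. Here $\Lambda\le\lambda_k\le3\Lambda$ and $q\le\sqrt{2/(\pi n\lambda_K)}$.
* For mAIC2 [6], $\lambda_k=2+2\ln(2p/k)$. Here $pT(\lambda_k)/k$ is of order $\lambda_k^{-1/2}$.
* For the BH penalty [1] at a fixed level $q\in(0,1)$, $T(\lambda_k)=qk/p$. Condition (2.3) holds if $p$ is large and $K\le p/4$.

## 3. FDR CONTROL

We first specify the design and say which discoveries are false.

DESIGN CONDITION: *The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. A graph on $\{1,\dots,p\}$ with maximal degree $m$ is given, such that $\Sigma_{ij}=0$ whenever $i\ne j$ are not adjacent.*

Neither $\Sigma$ nor the graph is used by the criterion. Under this condition any $n$ columns are almost surely linearly independent, and $\hat s$ is almost surely unique.

Let $\bar t$ denote the set $t$ together with its neighbours. We call a nonempty set $t$ *null* if $\bar t\cap s_0=\emptyset$. The *clusters* of $\hat s$ are its connected components in the graph. Let $V$ be the total number of variables in the null clusters, and put

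$$\mathrm{FDR}=E\frac{V}{\max\{v(\hat s),1\}},$$

the expectation being over $X$ and $\epsilon$. For independent regressors we take $m=0$. Then $V=v(\hat s\setminus s_0)$ and we obtain the usual FDR. If the graph consists of complete blocks, such as chromosomes, then $V$ counts the variables selected in blocks without a causal variable. As in simulation studies of gene mapping [13], a proxy of a causal variable is not counted as false.

The departure from sparsity is measured by

$$\delta=\sigma^{-2}\min_{v(s)\le K}\mathrm{Var}\big(x^T\beta\mid x_j,\ j\in s\big),\qquad x\sim\mathcal N(0,\Sigma).$$

In particular, $\delta=0$ if $p_0\le K$. Finally, let

$$\eta=\frac{K\Lambda}n+\sqrt{\frac\Lambda n}+\sqrt{\frac{\delta K\Lambda}n}.\tag{3.1}$$

The first theorem says that the nominal level is inflated by a factor depending on $\Lambda\eta$.

**THEOREM 3.1.** *Assume* (2.1), (2.3), *the design condition and $\delta\le\delta_0$. There are constants $c,C>0$, depending only on $\delta_0$, such that the following holds whenever $\eta\le c$. Put*

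$$\bar q=q\,e^{C\Lambda\eta},\qquad\zeta=\bar q\,mK\Lambda^2/p.$$

(a) *If $\zeta\le c$, then $\mathrm{FDR}\le\bar q\,(1+C\zeta)+Cp^{-2}$.*

(b) *For every $m$, $\mathrm{FDR}\le C\Lambda\bar q+Cp^{-2}$.*

The proof rests on two lemmas. The criterion is scale invariant, so we assume $\sigma=1$. Below, $C$ denotes constants depending only on $\delta_0$.

For a null set $t$, let $E_t$ be the event that $t\subset\hat s$ and $(\hat s\setminus t)\cap\bar t=\emptyset$. It means that $t$ is a union of clusters. On $E_t$ we write

$$y=f+g+r,$$

where $f\in\operatorname{span}X(\hat s\setminus t)$, $g\in\operatorname{span}X(t)$, and $r$ is the least squares residual. We put

$$\kappa_t=\frac{(\epsilon^Tr)^2+|r|^2\big(n-1-|\epsilon-g|^2\big)}{n(n-1)}.\tag{3.2}$$

**LEMMA 3.1.** *Assume* (2.1), (2.3), *the design condition and $K\le n/4$. Let $t$ be a null set of size $d\le K$, let $\psi$ be a nonnegative function, and let $0<\kappa\le1$. Then*

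$$E\Big[\psi\big(v(\hat s)\big)\mathbf 1\{E_t,\ \kappa_t\ge\kappa\}\Big]\le2^{(d-1)/2}\max_{d\le k\le K}\psi(k)\,\kappa^{-d/2}P(\chi^2_d\ge\kappa d\lambda_k).$$

*Proof.* Let $O$ be the complement of $\bar t$. We condition on $X(O)$, which determines $\mu$. The matrix $Z=X(t)\Sigma_{tt}^{-1/2}$ has independent standard normal entries and is independent of $X(O)$ and $y$.

*Step 1: two necessary conditions.* For $u\in\mathbb R^n$, consider the *reduced problem* of minimizing

$$n\ln RSS(s;u)+\sum_{i=1}^{v(s)+d}\lambda_i\qquad\text{over } s\subset O,\ v(s)\le K-d.$$

It does not involve $Z$. Its solution is unique for almost every $u$, since a tie between two models is a nontrivial quadratic equation in $u$.

Fix $s\subset O$ with $k=v(s)+d\le K$. Let $b\in\mathbb R^d$ be the coefficient of $Z$ in the regression of $y$ on $X(s)$ and $Z$, and put

$$y'=y-Zb,\qquad r=\big(I-H(s)\big)y',\qquad U=\big(I-H(s)\big)Z.$$

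Then $r$ is the residual of this regression, and $Z^Tr=U^Ty'=0$.

Suppose that $\hat s=s\cup t$, so that $g=Zb$. We have $RSS(s;y')=RSS(s\cup t)$, while $RSS(\tilde s;y')\ge RSS(\tilde s\cup t)$ for every $\tilde s\subset O$. Therefore

$$s\text{ solves the reduced problem at }y'.\tag{3.3}$$

Moreover, $\mathrm{crit}(s\cup t)\le\mathrm{crit}(s)$ and $RSS(s)=|r|^2+|Ub|^2$. Since the $\lambda_i$ are nonincreasing,

$$|Zb|^2\ge|Ub|^2\ge|r|^2\big(e^{d\lambda_k/n}-1\big)\ge|r|^2d\lambda_k/n.\tag{3.4}$$

Put $e=y'-\mu=\epsilon-g$, and let $e_\perp$ be the projection of $e$ on $r^\perp$. As $e^Tr=\epsilon^Tr$, formula (3.2) becomes

$$\kappa_t=\frac{|r|^2}n\Big(1-\frac{|e_\perp|^2}{n-1}\Big).\tag{3.5}$$

For fixed $s$ this is a function of $y'$ alone. Let $D_s$ be the set of those $y'$ for which (3.3) holds and (3.5) is at least $\kappa$. The sets $D_s$ are disjoint up to sets of Lebesgue measure zero. The expectation in the lemma, conditionally on $X(O)$, is at most

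$$\sum_s\psi\big(v(s)+d\big)\,P\big(y'\in D_s\text{ and }|Zb|^2\ge|r|^2d\lambda_k/n\big),\tag{3.6}$$

where $y'$, $b$, $r$ and $k$ in each term are those defined by $s$.

*Step 2: the change of variables.* Keep $s$ fixed. For fixed $Z$, the map $y\mapsto(y',b)$ is a linear bijection onto $\{y':U^Ty'=0\}\times\mathbb R^d$, and $dy=\det(U^TU)^{1/2}dy'\,db$.

The bilinear map $(Z,y')\mapsto Z^T(I-H(s))y'\in\mathbb R^d$ has Jacobian $\det(U^TU)^{1/2}$ as a function of $y'$, and $|r|^d$ as a function of $Z$. By the coarea formula, integration over its zero set may be done in either order:

$$\int dZ\int_{U^Ty'=0}\frac{(\cdot)\,dy'}{\det(U^TU)^{1/2}}=\int dy'\int_{Z^Tr=0}\frac{(\cdot)\,dZ}{|r|^d}.$$

Hence, for measurable $F\ge0$,

$$\iint F(Z,y)\,dZ\,dy=\int_{\mathbb R^n}dy'\int_{\mathbb R^d}db\int_{Z^Tr=0}F(Z,y'+Zb)\,\frac{\det(U^TU)}{|r|^d}\,dZ.$$

Let $\varphi_n$ be the standard normal density on $\mathbb R^n$. The density of $y$ at $y'+Zb$ equals $\varphi_n(e)\exp(-e^TZb-|Zb|^2/2)$. The density of $Z$, restricted to $\{Z^Tr=0\}$, is $(2\pi)^{-d/2}$ times the density of $d$ independent standard normal vectors in $r^\perp$. Denote the expectation over these vectors by $E_\perp$. The probability in (3.6) is then $\int_{D_s}\varphi_n(y'-\mu)J(y')\,dy'$, where

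$$J(y')=\frac1{(2\pi)^{d/2}|r|^d}\int_{\mathbb R^d}E_\perp\Big[\det(U^TU)\,e^{-e^TZb-|Zb|^2/2}\,\mathbf 1\big\{|Zb|^2\ge|r|^2d\lambda_k/n\big\}\Big]db.$$

*Step 3: the bound on $J$.* Fix $b\ne0$ and rotate the columns of $Z$ so that the first one is $\xi=Zb/|b|$. By Hadamard's inequality, $\det(U^TU)\le\det(Z^TZ)$ is at most the product of the squared norms of the rotated columns. The last $d-1$ columns are independent of $\xi$, and they contribute at most $n^{d-1}$ in expectation.

Write $\xi=|\xi|\omega$. The vector $\omega$ is uniform on the unit sphere of $r^\perp$ and independent of $|\xi|^2\sim\chi^2_{n-1}$. The even moments of a coordinate of $\omega$ are at most those of $\mathcal N(0,1/(n-1))$. So, by (3.5), for $a\ge0$,

$$e^{-a^2/2}\,Ee^{-a\,e^T\omega}\le\exp\Big(-\frac{a^2}2+\frac{a^2|e_\perp|^2}{2(n-1)}\Big)=\exp\Big(-\frac{a^2n\kappa_t}{2|r|^2}\Big).$$

We apply this with $a=|b||\xi|$ and substitute $w=b|\xi|\sqrt n/|r|$. For $y'\in D_s$ we obtain

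$$J(y')\le\frac{a_d}{(2\pi)^{d/2}}\int_{|w|^2\ge d\lambda_k}e^{-\kappa|w|^2/2}dw=a_d\,\kappa^{-d/2}P(\chi^2_d\ge\kappa d\lambda_k),$$

where $a_d=n^{d/2-1}E|\xi|^{2-d}$. Here $a_1\le1$ and $a_2=1$. For $3\le d\le n/4$,

$$E|\xi|^{2-d}\le\big(E|\xi|^{-2(d-2)}\big)^{1/2}=\prod_{i=1}^{d-2}(n-1-2i)^{-1/2}\le(n/2)^{1-d/2}.$$

Thus $a_d\le2^{(d-1)/2}$ in all cases. Since $\sum_s\int_{D_s}\varphi_n(y'-\mu)\,dy'\le1$, the lemma follows from (3.6). ■

**LEMMA 3.2.** *Under the assumptions of Theorem* 3.1, *if $c$ is small enough, then with probability at least $1-Cp^{-2}$ we have $\kappa_t\ge1-C\eta$ for every null set $t$ for which $E_t$ occurs.*

*Proof.* Let $s_*$ attain the minimum in the definition of $\delta$, and put $\Delta=|\mu-H(s_*)\mu|^2$. We use three properties.

1. $\big||\epsilon|^2-n\big|\le C\sqrt{n\Lambda}$ and $\Delta\le2\delta n$.
2. $|\epsilon^Tw|\le C\sqrt{K\Lambda}\,|w|$ for all $w\in\operatorname{span}(X(s),\mu)$ and all $s$ with $v(s)\le K$.
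3. $|H(t)w|\le\rho|w|$, where $\rho=C\sqrt{K\Lambda/n}$, for all $w\in\operatorname{span}(X(s),\mu,\epsilon)$, all null $t$, and all $s$ disjoint from $\bar t$ with $v(s)+v(t)\le K$.

The inequalities of [16] state that $\chi^2_k-k$ exceeds $2\sqrt{kx}+2x$, or falls below $-2\sqrt{kx}$, with probability at most $e^{-x}$ each. They give the first property, because $\Delta$ is bounded by $\delta$ times a $\chi^2_n$ variable. Applied conditionally on $X$, with a union bound over at most $2p^K$ models, they give the second.

For the third, fix $s$ and $t$. Let $W$ be an orthonormal basis of $\operatorname{span}(X(s),\mu,\epsilon)$, and let $Z=X(t)\Sigma_{tt}^{-1/2}$. Then $Z$ is independent of $W$, so both $Z$ and $Z^TW$ are standard Gaussian matrices. By Theorem II.13 of [11], with probability at least $1-2e^{-x^2/2}$,

$$\|Z^TW\|\le2\sqrt{K+1}+x,\qquad\sigma_{\min}(Z)\ge\sqrt n-\sqrt K-x.$$

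Also $|H(t)w|\le\|Z^TW\|\,|w|/\sigma_{\min}(Z)$. We take $x=C\sqrt{K\Lambda}$ and a union bound over at most $4p^{2K}$ pairs. All three properties therefore hold with probability at least $1-Cp^{-2}$, and we now assume them.

First,

$$RSS(s_*)\le|y-H(s_*)\mu|^2\le|\epsilon|^2+C\sqrt{K\Lambda\Delta}+\Delta\le|\epsilon|^2+C(\delta n+K\Lambda)\le Cn.$$

Since $\mathrm{crit}(\hat s)\le\mathrm{crit}(s_*)$, condition (2.3) gives

$$|r|^2\le e^{10K\Lambda/n}RSS(s_*)\le|\epsilon|^2+C(\delta n+K\Lambda)\le Cn.$$

Put $w=H(\hat s)y-\mu$, so that $r=\epsilon-w$. The last display and the second property imply

$$|w|^2\le C\sqrt{K\Lambda}\,|w|+C(\delta n+K\Lambda),$$

whence $|w|^2\le C(\delta n+K\Lambda)$. Consequently,

$$\epsilon^Tr=|\epsilon|^2-\epsilon^Tw\ge n(1-C\eta).\tag{3.7}$$

Now let $t$ be null and let $E_t$ occur. The vector $y-f=g+r$ belongs to $\operatorname{span}(X(\hat s\setminus t),\mu,\epsilon)$, and $g=H(t)(y-f)$. By the third property, $|g|^2\le\rho^2(|g|^2+|r|^2)$, so $|g|^2\le CK\Lambda$. The same property gives $|\epsilon^Tg|\le\rho|\epsilon||g|\le CK\Lambda$. Hence

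$$|\epsilon-g|^2\le n-1+Cn\eta.\tag{3.8}$$

It remains to insert (3.7), (3.8) and $|r|^2\le Cn$ into (3.2). ■

*Proof of Theorem* 3.1. Let $\kappa=1-C\eta$ be the bound from Lemma 3.2. We choose $c$ so that $\kappa\ge1/2$ and $K\le n/4$, and the constant in $\bar q$ so that $\bar q\ge qe^{30(1-\kappa)\Lambda}$. The exceptional event of Lemma 3.2 contributes at most $Cp^{-2}$ to the FDR.

By (2.3), (2.4) and (2.6),

$$\kappa^{-1/2}T(\kappa\lambda_k)\le e^{3(1-\kappa)\lambda_k}T(\lambda_k)\le\bar qk/p.\tag{3.9}$$

Chernoff's bound gives $P(\chi^2_d\ge dz)\le(e\max\{z,1\}e^{-z})^{d/2}$ for $z>0$. Together with the lower bound in (2.5), this yields, for all $d\ge1$,

$$2^{(d-1)/2}\kappa^{-d/2}P(\chi^2_d\ge\kappa d\lambda_k)\le\big(4e\lambda_ke^{-\kappa\lambda_k}\big)^{d/2}\le(\theta k/p)^d,\qquad\theta=90\Lambda\bar q.\tag{3.10}$$

(a) We have $V=\sum_tv(t)\mathbf 1\{E_t\}$, where the sum is over connected null sets. We apply Lemma 3.1 to each of them with $\psi(k)=d/k$. By (3.9), the sets of size one contribute at most $\bar q$ in total.

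A connected set of size $d$ containing a given vertex is described by a rooted plane spanning tree, in at most $4^{d-1}$ ways, and by the choice of a neighbour for each edge. So there are at most $p(4m)^{d-1}/d$ connected sets of size $d$. By (3.10), the sets with $d\ge2$ contribute at most

$$\sum_{d\ge2}\theta\Big(\frac{4mK\theta}p\Big)^{d-1}\le\frac{8mK\theta^2}p\le C\bar q\zeta,$$

provided $\zeta$ is small enough.

(b) We have

$$\frac V{\max\{v(\hat s),1\}}\le6\theta+\sum_t\frac{v(t)}{v(\hat s)}\,\mathbf 1\big\{E_t,\ v(t)\ge6\theta\,v(\hat s)\big\},$$

where the sum is now over all null sets. Indeed, the union of the null clusters is one of them, unless it is empty. Apply Lemma 3.1 with $\psi(k)=(d/k)\mathbf 1\{k\le d/(6\theta)\}$. By (3.10), each set of size $d$ contributes at most $6\theta\,(d/(6p))^d$. There are at most $(ep/d)^d$ such sets, so the total contribution is at most $6\theta\sum_{d\ge1}(e/6)^d\le6\theta$. ■

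We now let $n\to\infty$. All parameters may depend on $n$, so the bounds below are uniform in $\beta$, $\sigma$ and $\Sigma$ under the stated conditions.

**COROLLARY 3.1.** *Assume* (2.1), (2.3), *the design condition and $\ln^3p=o(n)$. Assume also that either*

* *$p_0\le K$ and $K\ln^2p=o(n)$, or*
* *$\delta$ is bounded and $K\ln^3p=o(n)$.*

*Then $\mathrm{FDR}=O(q\ln p+p^{-2})$. If in addition $qmK\ln^2p=o(p)$, which holds in particular when $q\le1$ and $m\le p/n$, then*

$$\mathrm{FDR}\le\big(1+o(1)\big)q+O(p^{-2}).$$

*Proof.* In both cases $\Lambda\eta\to0$, and Theorem 3.1 applies. ■

The second case needs no sparsity. For example, it covers every $\beta$ for which $\beta^T\Sigma\beta/\sigma^2$ is bounded.

**COROLLARY 3.2.** *Let $\hat s$ be selected by mBIC2, and assume* (2.1) *and the design condition.*

(a) *If $p_0\le K$, $K\ln^2p=o(n)$, $\ln^3p=o(n)$ and $m\le p/\sqrt n$, then*

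$$\mathrm{FDR}\le\big(1+o(1)\big)\sqrt{\frac2{\pi n\ln(np^2/K^2)}}.$$

*For $\Sigma=I$, $m=0$ and $\beta=0$, the FDR is at least $(1-o(1))\sqrt{2/(\pi n\ln(np^2))}$.*

(b) *For every $a\ge1$ there is $c_a>0$ such that, if $p\le n^a$ and $p_0\le K\le c_an/\ln n$, then $\mathrm{FDR}\le n^{-1/3}$ for all large $n$, whatever the value of $m$.*

*Proof.* The upper bound in (a) follows from Corollary 3.1, since $q\le\sqrt{2/(\pi n\lambda_K)}$ and $\lambda_K\ge\Lambda$.

For the lower bound, note that given $y$ the events $\{\mathrm{crit}(\{j\})<\mathrm{crit}(\emptyset)\}$ are independent. Each has probability

$$\pi_n=E\,T\big((e^{\lambda_1/n}-1)\chi^2_{n-1}\big).$$

The function $T$ is convex, so Jensen's inequality and (2.6) give $\pi_n\ge(1-o(1))T(\lambda_1)$. Now $\mathrm{FDR}=P(\hat s\ne\emptyset)\ge1-(1-\pi_n)^p$, and $pT(\lambda_1)\sim\sqrt{2/(\pi n\lambda_1)}$.

In (b) we have $\Lambda\eta\le c_aa^2\ln n+o(1)$. For small $c_a$ this gives $\eta\le c$ and $\bar q\le n^{-3/8}$ for large $n$, and we apply Theorem 3.1(b). ■

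The two bounds in (a) differ by a factor of at most $\sqrt3+o(1)$, and they agree asymptotically if $\ln K=o(\ln p)$. In (b) the true model may have of the order of $n/\ln n$ variables, and no identifiability condition is imposed.

**REMARK 3.1.** Correlations that decay along a chromosome need not vanish exactly. Let $p_0\le K$ and fix $a>0$. Suppose that the eigenvalues of $\Sigma$ are at least $a$ and that $|\Sigma_{ij}|\le e^{-a|i-j|}$. Declare $i$ and $j$ adjacent when $|i-j|\le w=\lceil5\Lambda/a\rceil$.

Setting the remaining off-diagonal entries to zero changes $\Sigma$ by at most $p^{-4}$ in the Frobenius norm. For large $p$ the new matrix is positive definite. By Pinsker's inequality, the law of $(X,y)$ changes by at most $\sqrt n\,p^{-4}/a\le p^{-2}$ in total variation. Therefore Theorem 3.1 holds for such $\Sigma$ and large $p$, with $m=2w$.

## 4. THE LIMIT ON THE MODEL SIZE

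For $\Sigma=I$, the sparse Riesz condition considered in [18] holds with high probability for models of size up to a small multiple of $n/\ln p$. One might expect FDR control in the same range. The second theorem says that it can fail much earlier, even when there is no signal.

**THEOREM 4.1.** *Assume* (2.1), (2.3) *and the design condition, with $\Sigma=I$, $m=0$ and $\beta=0$. Let $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and $\ln^5p=o(n)$. Suppose that*

$$T(\lambda_k)\ge q_0k/p\qquad\text{for all }k\le K,$$

*where $q_0\le1$ and $q_0\ln p\to\infty$. There is a constant $C_\gamma$ such that, if*

$$K\ge C_\gamma\frac n{q_0\ln^2p},$$

*then $\mathrm{FDR}\to1$.*

*Proof.* It suffices to find, with probability tending to one, a model of size at most $K$ that beats the empty one. Let $A,B\ge1$ be constants depending only on $\gamma$, to be chosen later. Put

$$N=\lceil An/\Lambda^2\rceil,\qquad L=\lceil B/q_0\rceil,\qquad T(\tau^2)=8N/p.$$

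For large $n$ we have $L\le\Lambda$ and, by (2.5), $c_\gamma\Lambda\le\tau^2\le2\Lambda$ with some $c_\gamma>0$. If $C_\gamma=4AB$, then $LN\le K$.

*Step 1: the construction.* We add variables in $L$ rounds, starting from $s_1=\emptyset$. In round $l$, let $e_l$ be the residual of $y$ in the model $s_l$, normalized to unit length. We obtain $s_{l+1}$ by adding the $N$ columns $x_j$, $j\notin s_l$, with the largest values of $|x_j^Te_l|$.

We use Gaussian conditioning, as in [3]. Choose successively orthonormal vectors $u_1,u_2,\dots$ with $e_l\in\operatorname{span}(u_1,\dots,u_l)$. Put $g_{jl}=x_j^Tu_l$ for $j\notin s_l$. For $j\in s_l$, let $g_{jl}$ be an auxiliary independent $\mathcal N(0,1)$ variable.

Condition on $y$, on the columns in $s_l$, and on all $g_{ji}$ with $i\le l$. By induction, the projections of the remaining columns on $\{u_1,\dots,u_l\}^\perp$ are then independent standard normal vectors. Indeed, the columns added in round $l$ are chosen using the conditioning variables only, and revealing these columns determines $u_{l+1}$. It follows that the vectors $g_j=(g_{j1},\dots,g_{jL})$ are independent $\mathcal N(0,I_L)$.

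Let $\alpha_l\in\mathbb R^L$ be the coordinate vector of $e_l$ in the basis $(u_i)$. Then $x_j^Te_l=\alpha_l^Tg_j$ for $j\notin s_l$. Put

$$S_l=\sum_{j\in s_{l+1}\setminus s_l}\operatorname{sign}(x_j^Te_l)\,x_j.$$

The squared norm of the projection of $S_l$ on $\{u_1,\dots,u_l\}^\perp$ has the law of $N\chi^2_{n-l}$. With probability tending to one, these squared norms are all at most $N(n+C\sqrt{n\Lambda})$, and $\max_j|g_j|^2\le8\Lambda$. On this event, for all $l$,

$$|S_l|^2\le8N^2\Lambda+N\big(n+C\sqrt{n\Lambda}\big)\le Nn(1+CA/\Lambda).\tag{4.1}$$

The sets $D=\{g\in\mathbb R^L:|\alpha^Tg|\ge x\}$, $\alpha\in\mathbb R^L$, $x\ge0$, form a class of VC dimension $O(L)$. By the relative deviation inequalities of Vapnik and Chervonenkis ([8], Theorem 5.1), with probability tending to one, simultaneously for all these sets,

$$\tfrac12pP(g_1\in D)-CL\Lambda\le\#\{j:g_j\in D\}\le2pP(g_1\in D)+CL\Lambda.\tag{4.2}$$

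From now on we assume (4.1) and (4.2).

*Step 2: every added column satisfies $|x_j^Te_l|\ge\tau$.* If this holds in round $l$, then $S_l^Te_l\ge N\tau$. By (4.1),

$$n\ln\frac{RSS(s_l)}{RSS(s_{l+1})}\ge\frac{n(S_l^Te_l)^2}{|S_l|^2}\ge N(\tau^2-C_1A)\ge\frac{N\tau^2}2\tag{4.3}$$

for large $n$, where $C_1$ is an absolute constant.

Suppose that the claim holds in all rounds before $l$, and let $i<l$. The models are nested, so

$$\varrho:=\alpha_l^T\alpha_i=\sqrt{RSS(s_l)/RSS(s_i)}\le\exp\big(-(l-i)N\tau^2/(4n)\big).$$

Since $N\tau^4/n\ge c_\gamma^2A$, there is $c'>0$, depending only on $\gamma$, such that

$$\tau^2(1-\varrho)/4\ge c'\min\{(l-i)A,\Lambda\}.$$

If a column added in round $i$ also satisfies $|\alpha_l^Tg_j|\ge\tau$, then $|(\alpha_l\pm\alpha_i)^Tg_j|\ge2\tau$ for one of the two signs. We have $|\alpha_l\pm\alpha_i|^2\le2(1+\varrho)$. By (2.6), each of the two corresponding sets has standard normal measure at most

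$$T\Big(\frac{2\tau^2}{1+\varrho}\Big)\le\frac{8N}p\,e^{-\tau^2(1-\varrho)/4}.$$

We apply (4.2) and sum over $i<l$. The number of $j\in s_l$ with $|\alpha_l^Tg_j|\ge\tau$ is at most

$$32N\Big(\sum_{h\ge1}e^{-c'Ah}+Le^{-c'\Lambda}\Big)+CL^2\Lambda.$$

Here $L^2\Lambda\le\Lambda^3=o(N)$. We fix $A$ so large that the whole expression is at most $N$ for large $n$. On the other hand, by (4.2), at least $4N-CL\Lambda\ge3N$ indices satisfy $|\alpha_l^Tg_j|\ge\tau$. So at least $2N$ of them lie outside $s_l$, which proves the claim in round $l$.

*Step 3: comparison with the penalty.* Put $M=LN$ and $z_k=8N/(q_0k)$, so that $T(\tau^2)/T(\lambda_k)\le z_k$. Applying (2.6) in the two cases $\lambda_k\ge\tau^2$ and $\lambda_k<\tau^2$, we get

$$\lambda_k-\tau^2\le\tfrac12\ln z_k+\tfrac32\max\{\ln z_k,0\}.$$

For $a>0$ we have $\sum_{k\le M}\ln(a/k)\le M\ln(ea/M)$ and $\sum_{k\ge1}\max\{\ln(a/k),0\}\le a$. Together with (4.3) this gives

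$$\mathrm{crit}(s_{L+1})-\mathrm{crit}(\emptyset)\le M\Big(C_1A+\frac12\ln\frac{8e}B+\frac{12}B\Big).$$

The right-hand side is negative if $B$ is large enough. Hence $\mathrm{FDR}=P(\hat s\ne\emptyset)\to1$. ■

For the BH penalty at a fixed level $q$, the two theorems locate the transition. Take independent regressors, $p\ge n^{1+\gamma}$ and $\ln^5p=o(n)$. The largest FDR over all $\beta$ with $p_0\le K$ is at most $q+o(1)$ if $K\ln^2p/n\to0$. It tends to one if $K\ln^2p/n\ge C_\gamma/q$. For mAIC2, Theorem 4.1 applies with $q_0$ of order $(\ln p)^{-1/2}$, so its FDR tends to one once $K$ exceeds a constant multiple of $n/\ln^{3/2}p$.

The failure can be repaired cheaply. Let the regressors be independent, $p_0\le K$ and $K\ln p=o(n)$, and add $2C\Lambda\eta=o(\ln p)$ to each increment of the BH penalty, with $C$ as in Theorem 3.1. By (2.6), the nominal level falls to at most $qe^{-C\Lambda\eta}$. Theorem 3.1(a) then gives $\mathrm{FDR}\le q+Cp^{-2}$ for large $n$.

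## 5. DISCUSSION

We have shown that mBIC2, mAIC2 and the BH penalty keep their nominal FDR levels asymptotically in a Gaussian regression with $p\ge n$, when the model size and the number of correlated neighbours are suitably limited. The variance may be unknown and the effects may be arbitrarily weak. For independent regressors this explains the simulation results of [6]. It also shows that the limit on the size of the searched models, which appears as an assumption in [18], really affects the error rate.

The proof indicates the source of the inflation. In (3.7), $\kappa_t$ is reduced through the term $\epsilon^T(H(\hat s)y-\mu)/\sigma^2$. Its expectation is the number of degrees of freedom of the selected fit, including those spent on the search [21]. We bound it by a multiple of $K\ln p$ in the sparse case, and a relative error of $K\ln p/n$ matters once the thresholds are of order $\ln p$.

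Several questions remain open. Our bounds average over a Gaussian design, so they do not cover a given fixed design or discrete genotypes. They concern the exact minimizer, because (3.3) need not hold for a stepwise search. For correlated regressors they do not count proxies of causal variables, and they are empty if every regressor is adjacent to a causal one. We have not evaluated the constants. Finally, we proved that the order $n/\ln^2p$ is sharp only for a fixed nominal level. For mAIC2 a factor $\sqrt{\ln p}$ separates our two results, and for mBIC2 we give no matching lower bound on the admissible size $K$.
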